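# On the Cost of Masking Updates in Momentum Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

SkipUpdate and Magma show a base optimizer every gradient and then discard random blocks of the step it proposes. We ask whether momentum still accelerates inside the SkipUpdate wrapper. On quadratics it does, exactly as when the masks act on the gradient. On general smooth strongly convex losses with condition number $\kappa$, the two placements separate. For every fixed survival probability $p<1$, no constant tuning of Nesterov's method improves on the order $\kappa$ of gradient descent. The best constant-coefficient optimizer with one momentum buffer has decay time

$$\Theta\Big(\frac{\sqrt\kappa+(1-p)^{1/3}\kappa^{2/3}}{p}\Big),$$

uniformly in $\kappa$ and $p$. The lower bound comes from convex losses that convert masking noise into sustained motion. We also show that time-varying coefficients recover $\kappa^{1/2+o(1)}/p$.

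## 1. Introduction

Joo et al. (2026) improve language model pre-training by randomly skipping blocks of an optimizer's update. They stress that the moment estimates should still be updated densely, and they present masking as a wrapper for existing optimizers. Their convergence theorem, however, takes plain SGD as the base optimizer. It leaves open how much momentum the wrapper can support.

> **Algorithm 1. Two placements of a random mask $\mathcal M_t$**, with $m_{-1}=0$.
>
> *Update masking (SkipUpdate):* $m_t=\beta m_{t-1}+g_t$ and $\theta_{t+1}=\theta_t-\mathcal M_t(ag_t+bm_t)$.
>
> *Gradient masking:* $m_t=\beta m_{t-1}+\mathcal M_t(g_t)$ and $\theta_{t+1}=\theta_t-a\mathcal M_t(g_t)-bm_t$.

One might expect no obstacle. Gradient masking is known to permit the accelerated $\sqrt\kappa$ rate (Gupta et al., 2024), and we show that the two placements have identical worst-case rates on quadratics. Beyond quadratics this expectation fails.

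| Base optimizer | Mask acts on | Losses | Decay time, fixed $p<1$ |
|---|---|---|---|
| Best single buffer | gradient | smooth, strongly convex | $O(\sqrt\kappa)$, known |
| Best single buffer | update | quadratic | $O(\sqrt\kappa)$ |
| Best Nesterov tuning | update | smooth, strongly convex | $\Theta(\kappa)$ |
| **Best single buffer** | **update** | **smooth, strongly convex** | $\Theta(\kappa^{2/3})$ |
| Time-varying linear | update | smooth, strongly convex | at most $\kappa^{1/2+o(1)}$ |

We make three contributions. ***(i) Methodological:*** we give an explicit tuning that accelerates under update masking. ***(ii) Theoretical:*** we prove a matching lower bound over all single-buffer tunings. ***(iii) Structural:*** we show that the barrier is invisible on quadratics and can be bypassed by a nested schedule.

## 2. Update Masking as a Limit on Momentum

**Notation.** Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex losses in any finite dimension, and let $\kappa=L/\mu$. A loss $l$ has minimizer $\theta_*$ and minimum $l_*$, and $g_t=\nabla l(\theta_t)$. The mask $\mathcal M_t$ multiplies each block by $1/p$ with probability $p\in(0,1]$ and by $0$ otherwise, independently across blocks and steps. For a proposed update $\Delta_t$, the noise $\xi_t=\mathcal M_t(\Delta_t)-\Delta_t$ satisfies

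$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t|\xi_t|^2=c|\Delta_t|^2,\qquad c=\frac{1-p}{p}.$$

The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Background: single-buffer optimizers.** These are the base optimizers

$$m_t=\beta m_{t-1}+g_t,\qquad \Delta_t=ag_t+bm_t,\tag{1}$$

with $a,b\ge0$, $a+b>0$ and $0\le\beta<1$. We write $\gamma=1-\beta$ for the friction and take $\beta=0$ if $b=0$. This is the quasi-hyperbolic family of Ma and Yarats (2019). It contains heavy ball ($a=0$) and Nesterov's method ($b=\beta a$).

The *decay time* $N$ of a masked optimizer is the infimum of the numbers $N'\ge1$ for which some $C$ satisfies

$$\big(\mathbb E|\theta_t-\theta_*|^2\big)^{1/2}\le C(1-1/N')^t|\theta_0-\theta_*|$$

for all $t$, all $l\in\mathcal F_{\mu,L}$, all block partitions and all $\theta_0$. The constant $C$ may depend on $\mu,L,p$ and the optimizer. If there is no such $N'$, then $N=\infty$. Masks act on the update unless stated otherwise. All proofs are in Appendix A.

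**What quadratics predict.** Gupta et al. (2024) give a member of (1) whose expected loss gap contracts at rate $1-1/((1+c)\sqrt\kappa)$ under unbiased gradient noise of variance at most $c|g_t|^2$. Gradient masking therefore admits $N\lesssim\sqrt\kappa/p$. On quadratics this transfers to SkipUpdate.

**Proposition 1.** *Over quadratic losses, update masking and gradient masking have the same decay time for every $(a,b,\beta)$.*

**Main result.** The prediction does not extend to $\mathcal F_{\mu,L}$.

**Theorem 2.** *For all $\kappa\ge1$ and $p\in(0,1]$,*

$$\inf_{a,b,\beta}N\asymp N_*:=\frac{\sqrt\kappa+(1-p)^{1/3}\kappa^{2/3}}{p}.$$

*Every heavy-ball or Nesterov tuning has $N\gtrsim(1-p)\kappa/p$.*

The second bound is tight for fixed $p<1$, since masked gradient descent with step $p/L$ has $N\lesssim\kappa/p$. As $\kappa\to\infty$, a single buffer keeps the order $\sqrt\kappa$ exactly when the skipped fraction $1-p$ is $O(\kappa^{-1/2})$.

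**Why the placement matters.** Informally, gradient masks create noise proportional to the gradient, while update masks create noise proportional to the velocity. An accelerated method moves quickly where gradients are small, so the second noise is much larger. On a quadratic, the noise that enters sharp directions is damped there. A general convex loss can return part of it to the direction of travel.

## 3. Momentum Tuned for Update Masking

The remedy is to give the current gradient much more weight than the buffer. Put

$$x=\min\{1,(1-p)^{-2/3}\kappa^{-1/3}\},\quad \alpha=\frac p{32L},\quad \rho=\frac{px}{256},\quad \tau=\frac p{1024}\sqrt{\frac x\kappa},$$

and choose

$$\beta=1-2\tau,\qquad b=\frac{(\rho-2\tau)\alpha}{2\beta},\qquad a=\alpha-b.\tag{2}$$

**Theorem 3.** *With the tuning (2), every $l\in\mathcal F_{\mu,L}$ and every block partition satisfy*

$$\mathbb E[l(\theta_t)-l_*]\le\rho^{-2}(1-\tau)^t\,(l(\theta_0)-l_*).$$

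*In particular, $N\le2/\tau\lesssim N_*$.*

For fixed $p<1$ and large $\kappa$, the parameters $a$, $b$ and $\gamma$ have orders $1/L$, $\kappa^{-1/3}/L$ and $\kappa^{-2/3}$. The method needs no more memory than ordinary momentum.

## 4. Cycles Sustained by Masking

We first collect the restrictions that quadratics impose.

**Lemma 4.** *If $N<\infty$, then*

$$(a+b)L<6p,\qquad cbL<2(\gamma+aL),\qquad \frac1N\le\gamma+a\mu,\qquad \frac\gamma N\le2\mu(a\gamma+b).$$

A hard loss must be fixed before the masks are drawn. The next lemma lets us design a time-dependent loss instead and then remove the dependence on time.

**Lemma 5.** *Let $\ell=L-\mu>0$, and let $\phi_0,\dots,\phi_T$ be convex and $(\ell/2)$-smooth. Run (1) from a fixed point, with elementwise masks and gradients $g_t=\mu\theta_t+\nabla\phi_t(\theta_t)$. Suppose that for all $s\ne t$,*

$$G(s,t):=\mathbb E\Big[\phi_s(\theta_s)-\phi_t(\theta_s)-\frac{|\nabla\phi_s(\theta_s)-\nabla\phi_t(\theta_s)|^2}{\ell}\Big]>0.$$

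*Then there are deterministic losses $l_B\in\mathcal F_{\mu,L}$ with the following property. With probability tending to one as $B\to\infty$, the masked run on $l_B$ has the same iterates and gradients up to time $T$ as $B$ independent copies of the given run.*

Our construction has three parts. A *flywheel* coordinate circles slowly. Masking its velocity excites a *hot* oscillator. A rotating coupling passes this excitation to a *cold* oscillator and does work in the process. The work compensates for the friction on the flywheel, which therefore keeps turning.

**Theorem 6.** *There is an absolute constant $\delta\in(0,1/4]$ such that $N=\infty$ whenever*

$$a\mu\le\delta\gamma\qquad\text{and}\qquad\gamma\le\delta\,cb\min\{L,\,b/a^2\}.$$

*The minimum is read as $L$ if $a=0$.*

This explains the exponent. Fix $p<1$ and take $a$ of order $1/L$. Theorem 6 requires friction of order at least $(bL)^2$. Progress in the flattest direction has rate at most of order $\min\{\gamma,b\mu/\gamma\}$. The best compromise is $bL$ of order $\kappa^{-1/3}$, which gives the rate $\kappa^{-2/3}$.

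## 5. Discussion

**Beyond constant coefficients.** Theorem 2 is not an information barrier. An optimizer that is never told the masks can still come close to full acceleration, by alternating slow moves with nested proximal solves.

**Theorem 7.** *For every $\epsilon>0$ and all $\mu,L,p$, there are deterministic coefficients $h_{t,s}$ such that the base optimizer $\Delta_t=\sum_{s\le t}h_{t,s}g_s$ has $N\le C_\epsilon\kappa^{1/2+\epsilon}/p$. The constant $C_\epsilon$ depends only on $\epsilon$.*

**Scope.** These are worst-case results for exact gradients, without adaptive preconditioning or Magma's alignment damping. They do not contradict the reported training gains. The hard losses have many blocks, and their dimension grows with the horizon. We do not know whether several buffers with constant coefficients can beat the exponent $2/3$.

## 6. Literature Review

**Masking and momentum.** Masking updates while keeping dense moments already appears in Learning Rate Dropout (Lin et al., 2019). That paper compares the two placements experimentally and favors update masking. Loizou and Richtárik (2017) subsample the momentum term in solvers for linear systems. Everett and Paquette (2026) study sparse gradient arrivals, which act on the gradient side. We know of no earlier accelerated guarantee for update masking on $\mathcal F_{\mu,L}$.

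**Acceleration and its failure.** Acceleration under multiplicative gradient noise is established by Vaswani et al. (2019), Gupta et al. (2024) and Yu et al. (2026). The results of Gupta et al. imply that Nesterov's method itself accelerates under gradient masks with $p>1/2$.

The closest lower bound is due to Goujaud et al. (2023), who rule out heavy-ball acceleration without noise. We borrow their use of circular cycles and convex interpolation. Noiseless cycles cannot defeat a correctly tuned Nesterov method, so ours must be powered by the masks. Gürbüzbalaban et al. (2026) meet the exponent $2/3$ in a different setting, Nesterov's method with a one-step delay on quadratics.

**Tools from control and physics.** The mean-square criterion in A.1 is classical (Willems and Blankenship, 1971). The averaged convexity inequality in A.2 is a Zames–Falb multiplier, as used by Lessard et al. (2016). Two oscillators with a periodic coupling are a known model of a heat engine (Kosloff, 1984). Theorem 7 applies the Catalyst idea (Lin et al., 2015) recursively.

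## 7. Conclusion

Moving a mask from the gradient to the update changes the optimal single-buffer exponent from $1/2$ to $2/3$ and removes Nesterov's acceleration. No analysis with a fixed Hessian can detect this change. The optimal tuning keeps a long momentum memory but gives the buffer a small weight.

## References

- Everett, Paquette (2026). Dynamics of stochastic momentum with sparse updates in high dimensions. arXiv:2605.28961.
- Goujaud, Taylor, Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Gupta, Siegel, Wojtowytsch (2024). Nesterov acceleration despite very noisy gradients. NeurIPS; arXiv:2302.05515.
- Gürbüzbalaban, Rafi, Aybat, Bajwa (2026). DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.
- Joo, Xia, Kim, Zhang, Ie (2026). On surprising effectiveness of masking updates in adaptive optimizers. arXiv:2602.15322.
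- Kosloff (1984). A quantum mechanical open system as a model of a heat engine. J. Chem. Phys. 80.
- Lessard, Recht, Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26.
- Lin, Mairal, Harchaoui (2015). A universal catalyst for first-order optimization. NeurIPS.
- Lin, Zeng, Ding, Huang, Huang, Paisley (2019). Learning rate dropout. arXiv:1912.00144.
- Loizou, Richtárik (2017). Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. arXiv:1712.09677.
- Ma, Yarats (2019). Quasi-hyperbolic momentum and Adam for deep learning. ICLR.
- Taylor, Hendrickx, Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161.
- Vaswani, Bach, Schmidt (2019). Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS.
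- Willems, Blankenship (1971). Frequency domain stability criteria for stochastic systems. IEEE Trans. Automat. Control 16.
- Yu, Chen, Feng (2026). SHANG++: Robust stochastic acceleration under multiplicative noise. arXiv:2603.09355.

## A. Proofs of Claims

### A.1 Proof of Proposition 1

Define $k(z)=b+a(1-\beta/z)$ and

$$D_\lambda(z)=z^2-(1+\beta-\lambda(a+b))z+\beta(1-a\lambda),\qquad S_\lambda=\frac{z-\beta}{D_\lambda},\qquad\chi_\lambda=\frac{zk}{D_\lambda}.$$

Consider a direction with gradient $g_t=\lambda\theta_t+f_t$. Taking $z$-transforms from zero initial conditions gives

$$\theta=-S_\lambda\xi-\chi_\lambda f,\qquad\Delta=-\lambda\chi_\lambda\xi+(z-1)\chi_\lambda f.\tag{3}$$

An initial position adds $zS_\lambda\theta_0$ to $\theta$. Since $D_\lambda(\beta)=\lambda b\beta$, no nonzero root of $D_\lambda$ cancels in $S_\lambda$.

Write $\lambda\chi_\lambda=\sum_{j\ge1}R_j(\lambda)z^{-j}$. On a quadratic with Hessian $H$, let $\zeta_t$ be the vector being masked, either $\Delta_t$ or $g_t$, and let $\xi_t$ be its masking noise. In both cases (3) gives

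$$\zeta_t=\mathbb E\zeta_t-\sum_jR_j(H)\xi_{t-j},$$

because gradient noise enters as $f$. Orthogonality of martingale differences yields

$$\mathbb E|\xi_t|^2=c|\mathbb E\zeta_t|^2+c\sum_j\mathbb E|R_j(H)\xi_{t-j}|^2.\tag{4}$$

For $\varrho\in(0,1]$, consider the condition

$$\text{for all }\lambda\in[\mu,L]:\quad D_\lambda\text{ has its roots in }|z|<\varrho,\quad\text{and}\quad c\sum_jR_j(\lambda)^2\varrho^{-2j}<1.\tag{5}$$

Suppose the root-mean-square error decays at a rate smaller than $\varrho$, and take $H=\lambda$. Decay of the mean gives the root condition. The sum $\sum_t\varrho^{-2t}\mathbb E|\xi_t|^2$ is finite; for update masking, use $\mathbb E|\theta_{t+1}-\theta_t|^2=\mathbb E|\Delta_t|^2/p$. Summing (4) with these weights gives the second condition, since $\zeta_0\neq0$.

Conversely, if (5) holds, it holds uniformly in $\lambda$ by compactness. Diagonalizing $H$ and summing (4) gives $\sum_t\varrho^{-2t}\mathbb E|\xi_t|^2\le C|\theta_0-\theta_*|^2$. By (3), the error then decays at rate $\varrho$. Hence (5) determines the decay time for both placements. ∎

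### A.2 Proof of Theorem 3

Take $\theta_*=0$ and $l_*=0$, and put $r=\rho-2\tau$. The inequalities $x\kappa\ge1$ and $(1-p)x^{3/2}\sqrt\kappa\le1$ give

$$\tau\le\rho/4,\qquad \rho/2\le r\le\rho,\qquad 8c\rho^2\le\tau,\qquad2\tau^2\le\alpha\rho\mu.$$

A superscript $+$ denotes the next step. With $v_t=b\beta m_{t-1}$, we have $\Delta=\alpha g+v$ and $v^+=(1-2\tau)v+r\alpha g/2$.

Let $\bar\theta,\bar g,\bar l$ be the moving averages defined by $\bar\theta^+=(1-\rho)\bar\theta+\rho\theta$ and likewise for the others, started at $\theta_0,g_0,l(\theta_0)$. Averaging the smooth convexity inequality between the current and earlier iterates, and applying Jensen's inequality, gives

$$\bar l\ge l(\theta)-\langle g,\theta-\bar\theta\rangle+\frac{|g-\bar g|^2}{2L}.\tag{6}$$

Set $z=\theta-v/\tau$, $y=\theta-\bar\theta+v/r$, $e=y+\alpha\bar g/(2\rho)$ and $A=\alpha\rho/(2\tau)$. Substitution gives

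$$z^+=(1-\tau)z+\tau\theta-Ag-\xi,\qquad y^+=(1-\rho)y-\tfrac\alpha2g-\xi,\qquad e^+=(1-\rho)e-\xi.$$

Define $V=Z+U+Y+X$, where

$$Z=\frac{\tau^2|z|^2}{\alpha\rho r(1-\tau)},\qquad U=\frac{r+\tau}{r\rho}\,\bar l,\qquad Y=\frac{|y|^2}{\alpha(1-\rho)},\qquad X=\frac{|e|^2}\alpha.$$

The vector $(1-\tau)z+\tau\theta$ equals $\theta-(1-\tau)v/\tau$, and its squared norm is $(1-\tau)|z|^2+\tau|\theta|^2-(1-\tau)|v|^2/\tau$. Strong convexity and $A\mu\ge\tau$ give $\tau|\theta|^2-2A\langle g,\theta\rangle\le-2Al(\theta)$. Therefore

$$\begin{aligned}
\mathbb E_tZ^+&\le(1-\tau)Z-\frac{\tau|v|^2}{\alpha\rho^2}-\frac\tau rl(\theta)+\frac{\langle g,v\rangle}r+\frac{2\alpha}3|g|^2+\frac{c|\Delta|^2}\alpha,\\
\mathbb E_t(Y^++X^+)&\le(1-\rho)^2(Y+X)-\langle g,y\rangle+\frac\alpha3|g|^2+\frac{3c|\Delta|^2}\alpha,\\
U^+&=U+(1+\tau/r)(l(\theta)-\bar l).
\end{aligned}$$

Add these and apply (6), noting that $v/r-y=-(\theta-\bar\theta)$. The loss terms sum to $-\tau\bar l/r\le-\tau U$. Thus

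$$\mathbb E_tV^+-V\le-\tau(Z+U)-\frac{3\rho}2(X+Y)-\frac{\tau|v|^2}{\alpha\rho^2}-\frac{|g-\bar g|^2}{2L}+\alpha(1+8c)|g|^2+\frac{8c|v|^2}\alpha.$$

The two terms in $|v|^2$ have nonpositive sum. Since $\alpha(1+8c)\le1/(4L)$, the two gradient terms sum to at most

$$\frac{|\bar g|^2}{2L}=\frac{2\rho^2|e-y|^2}{\alpha^2L}\le\frac{4\rho^2}{\alpha L}(X+Y)\le\frac\rho2(X+Y).$$

Hence $\mathbb E_tV^+\le(1-\tau)V$. Finally,

$$V_0\le\Big(\frac5\rho+\frac1{64\rho^2}\Big)l(\theta_0)\le\frac{l(\theta_0)}{\rho^2},\qquad l(\theta_t)\le\frac{\bar l_{t+1}}\rho\le V_{t+1}.\qquad∎$$

### A.3 Proof of Lemma 4

Norms of transfer functions are taken on $z=e^{i\nu}$ with measure $d\nu/2\pi$. By A.1, for every $\lambda\in[\mu,L]$ the roots of $D_\lambda$ have modulus at most $1-1/N$, and

$$c\|\lambda\chi_\lambda\|_2^2<1.\tag{7}$$

Put $d_0=\beta(1-a\lambda)$. Then $1-d_0=\gamma+\beta a\lambda$ and $D_\lambda(1)=\lambda(b+a\gamma)$. Stability gives $0<D_\lambda(-1)<2(1+d_0)<4$, and the first of these inequalities implies $(a+b)\lambda<4$.

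We have $|k|^2=(b+a\gamma)^2+2(a+b)a\beta(1-\cos\nu)$. The covariance formulas for a stable second-order autoregression are

$$\int\frac1{|D_\lambda|^2}=\frac{1+d_0}{(1-d_0)D_\lambda(1)D_\lambda(-1)},\qquad\int\frac{1-\cos\nu}{|D_\lambda|^2}=\frac1{(1-d_0)D_\lambda(-1)}.$$

Consequently

$$\|\lambda\chi_\lambda\|_2^2\ge\frac{\lambda(b+a\gamma)+\lambda^2(a+b)a\beta}{2(\gamma+\beta a\lambda)}\ge\max\Big\{\frac{\lambda(a+b)}2,\ \frac{\lambda b}{2(\gamma+a\lambda)}\Big\}.$$

At $\lambda=L$, (7) and $1+c=1/p$ give the first two claims.

Let $z_1,z_2$ be the roots of $D_\mu$. The third claim follows from $\beta(1-a\mu)=z_1z_2\le1-1/N$. The fourth follows from

$$\frac{\gamma}{\mu(b+a\gamma)}\le\frac{D_\mu'(1)}{D_\mu(1)}=\frac1{1-z_1}+\frac1{1-z_2}\le2N.\qquad∎$$

### A.4 Proof of Lemma 5

We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of an $\ell$-smooth convex function if and only if

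$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+|g_i-g_j|^2/(2\ell)\quad\text{for all }i,j.$$

Let $\Phi_t$ be the sum of $\phi_t$ over the $B$ copies. Call a possible joint position $\theta$ at time $s$ *good* if

$$\Phi_s(\theta)\ge\Phi_t(\theta)+|\nabla\Phi_s(\theta)-\nabla\Phi_t(\theta)|^2/\ell\quad\text{for all }t\le T.$$

There are finitely many possible positions. By the law of large numbers, all positions visited up to time $T$ are good with probability tending to one.

Let $\theta$ be good at time $s$ and $\theta'$ be good at time $t$. Since $\Phi_t$ is convex and $(\ell/2)$-smooth,

$$\Phi_t(\theta)\ge\Phi_t(\theta')+\langle\nabla\Phi_t(\theta'),\theta-\theta'\rangle+|\nabla\Phi_t(\theta)-\nabla\Phi_t(\theta')|^2/\ell.$$

Add the last two displays and use $|u|^2+|v|^2\ge|u+v|^2/2$. This gives the interpolation condition for all good triples $(\theta,\nabla\Phi_s(\theta),\Phi_s(\theta))$. Let $\Phi$ interpolate them, and set $l_B=\Phi+\mu|\cdot|^2/2$. Under the same masks, the two runs agree as long as the positions are good. ∎

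### A.5 Proof of Theorem 6

Suppose that the hypotheses hold and $N<\infty$. Then $b,c>0$, and Lemma 4 gives $bL<6$ and $cb\le4a$. In particular $a>0$. Below, $o(1)$ tends to zero as $\delta\to0$, uniformly in all other parameters.

**Step 1: scales.** Choose frequencies $\omega,\Omega$ and define $\Gamma$ by

$$\omega^2\asymp\sqrt\delta\,b\min\{L,b/a^2\},\qquad\Omega^2\asymp\gamma b/a,\qquad\Gamma=a\omega^2/b.$$

The hypotheses imply

$$\omega=o(1),\qquad\Gamma/\omega=a\omega/b=o(1),\qquad\gamma=o(c\omega^2),\qquad c\omega^2\le4\Gamma.\tag{8}$$

Hence $\Omega^2/\omega^2\asymp\gamma/\Gamma=o(1)$ and $\gamma^2/\Omega^2\asymp\gamma\Gamma/\omega^2=o(1)$. After rounding, we may assume that $\Omega=2\pi/P$ and $\omega=n\Omega$ for integers $P$ and $n$.

For $\lambda\asymp\omega^2/b$, put $r^2=\beta(1-a\lambda)$. Then $1-r\asymp\Gamma$ and $D_\lambda(1)=(1+o(1))b\lambda$. The roots of $D_\lambda$ are therefore $re^{\pm i\varpi}$, where $D_\lambda(1)=(1-r)^2+2r(1-\cos\varpi)$ gives $\varpi^2=(1+o(1))b\lambda$. By continuity, choose $\lambda_1,\lambda_2\asymp\omega^2/b=o(L)$ with $\varpi_1=2\omega$ and $\varpi_2=\omega$.

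Write $S_i,\chi_i$ for the filters at $\lambda_i$. For $|\nu|\le\pi$, we have $|D_{\lambda_i}|\asymp(\Gamma+||\nu|-\varpi_i|)(\omega+|\nu|)$, $|z-\beta|\asymp\gamma+|\nu|$ and $b\le|k|\lesssim(b/\omega)(\omega+|\nu|)$. Thus

$$|S_i|\lesssim\frac1{\Gamma+||\nu|-\varpi_i|},\qquad|\chi_i|\lesssim\frac{b/\omega}{\Gamma+||\nu|-\varpi_i|},\tag{9}$$

with matching lower bounds when $|\nu|\asymp\omega$. In particular,

$$\|S_i\|_2^2\asymp\frac1\Gamma,\quad\|\lambda_i\chi_i\|_2^2\lesssim\frac{\omega^2}\Gamma,\quad\|(z-1)\chi_i\|_\infty\lesssim\frac b\Gamma,\quad\varepsilon_0:=\frac1{2\max_i\|\chi_i\|_\infty}\asymp\frac{\omega\Gamma}b.\tag{10}$$

Next write $\chi_\lambda=1/(\lambda-F)$, where $F=(1-z)(1-\beta/z)/k$. On the unit circle,

$$\operatorname{Re}F=(1-\cos\nu)\frac{b(1+\beta)+a|z-\beta|^2}{|k|^2},\qquad\operatorname{Im}F=-\sin\nu\,\frac{b\gamma+a|z-\beta|^2}{|k|^2}.\tag{11}$$

Set $F_0=F(e^{i\Omega})-\mu$. Since $\mu\le\delta\gamma/a$, we obtain

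$$|F_0|\asymp\operatorname{Re}F_0\asymp\gamma/a\asymp\Omega^2/b=o(\lambda_i),\qquad-\operatorname{Im}F_0\asymp\gamma\Omega/b.\tag{12}$$

**Step 2: the time-dependent loss.** Work in $\mathbb C^J\oplus\mathbb C^J$, with $J$ even and every real coordinate masked separately. Let $x,u,w$ be the complex coordinates along the orthonormal vectors

$$J^{-1/2}(1,\dots,1)\oplus0,\qquad J^{-1/2}(1,-1,\dots,1,-1)\oplus0,\qquad0\oplus J^{-1/2}(1,\dots,1).$$

For $0\le\varepsilon\le\varepsilon_0$, define

$$\phi_t=\operatorname{Re}(\bar F_0e^{-i\Omega t}x)+\frac{\lambda_1-\mu}2|u|^2+\frac{\lambda_2-\mu}2|w|^2+\varepsilon\operatorname{Re}(e^{-i\omega t}\bar uw).$$

These functions are convex and $(\ell/2)$-smooth, because $\mu,\varepsilon_0=o(\lambda_i)$ and $\lambda_i=o(L)$. Start the run of Lemma 5 at zero. Since $-\chi_\mu(e^{i\Omega})F_0=1$, we have $\mathbb Ex_t-e^{i\Omega t}\to0$. All components orthogonal to $x$ have mean zero.

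Let $Jq_i(t)$ be the total noise variance in the $i$-th factor $\mathbb C^J$. Noise in different coordinates is uncorrelated. The noises along $u$ and $w$ are therefore uncorrelated and have variances $q_1(t)$ and $q_2(t)$. The remaining variance $(J-1)q_i(t)$ lies in directions of curvature $\mu$.

Put $\tilde w_t=e^{-i\omega t}w_t$, and rotate its noise in the same way. Write $\tilde S_2(z)=S_2(e^{i\omega}z)$ and $\tilde\chi_2(z)=\chi_2(e^{i\omega}z)$. Solving (3) gives

$$u=\frac{-S_1\xi^u+\varepsilon\chi_1\tilde S_2\tilde\xi^w}{Q},\qquad\tilde w=\frac{-\tilde S_2\tilde\xi^w+\varepsilon\tilde\chi_2S_1\xi^u}{Q},\qquad Q=1-\varepsilon^2\chi_1\tilde\chi_2.\tag{13}$$

By the maximum principle, $|Q-1|\le1/4$ on $|z|\ge1$. These filters are therefore stable.

**Step 3: noise levels.** As in (4),

$$Jq_1(t)=c|\mathbb E\Delta_t|^2+(J-1)c\sum_jR_j(\mu)^2q_1(t-j)+c\,\mathbb E|\Delta_t^u|^2.$$

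The same equation holds for $q_2$, with $\Delta^w$ in place of $\Delta^u$ and no mean term. The last term is a convolution of $(q_1,q_2)$ with nonnegative weights. By (3), (10), (13) and (8), their total is

$$\lesssim c\Big(\frac{\omega^2}\Gamma+\frac{b^2}{\Gamma^2}\cdot\frac{\varepsilon_0^2}\Gamma\Big)\asymp\frac{c\omega^2}\Gamma\lesssim1,$$

independently of $J$.

Let $M$ be a large absolute constant. By (7), we can choose an even $J$ such that

$$J':=J-(J-1)c\|\mu\chi_\mu\|_2^2\in[M,M+2].$$

The convolution system for $(q_1,q_2)$ is then a strict contraction. Its forcing converges, because $|\mathbb E\Delta_t|\to|e^{i\Omega}-1|$. Hence $q_i(t)$ converges to a limit $q_i$ that is continuous in $\varepsilon$, and

$$J'q_1=c|e^{i\Omega}-1|^2+O(q_1+q_2),\qquad J'q_2=O(q_1+q_2).$$

It follows that $q_1\asymp c\Omega^2/M$ and $q_2\lesssim q_1/M$.

**Step 4: the coupling does positive work.** By (13) and Parseval's identity,

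$$\sigma:=\lim_t\mathbb E[\bar u_t\tilde w_t]=-\varepsilon\int\frac{q_1|S_1|^2\tilde\chi_2+q_2|\tilde S_2|^2\bar\chi_1}{|Q|^2}.$$

We claim that $\int|S_1|^2\operatorname{Im}\tilde\chi_2/|Q|^2\asymp1/(\Gamma\varepsilon_0)$. The upper bound follows from (10). For the lower bound, $\operatorname{Im}\chi_2=|\chi_2|^2\operatorname{Im}F$, so by (11) the integrand is negative only for $-\omega<\nu<\pi-\omega$. We apply (9) in three regions.

- On $|\nu+2\omega|\le\Gamma$, both filters resonate. Here $|S_1|\asymp1/\Gamma$, $|\tilde\chi_2|\asymp1/\varepsilon_0$ and $\operatorname{Im}F(e^{i(\nu+\omega)})\gtrsim a\omega^3/b^2\asymp\varepsilon_0$. The contribution is $\gtrsim1/(\Gamma\varepsilon_0)$.
- On $|\nu-2\omega|\le\omega$, we have $|\tilde\chi_2|\lesssim b/\omega^2\asymp\Gamma/(\omega\varepsilon_0)$. The contribution is $O(1/(\omega\varepsilon_0))$.
- On the rest of the negative region, $||\nu|-2\omega|\ge\omega$, so $\int|S_1|^2\lesssim1/\omega$ there. The contribution is again $O(1/(\omega\varepsilon_0))$.

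Since $\Gamma=o(\omega)$, the claim follows. The integral containing $q_2$ is $O(q_1/(M\Gamma\varepsilon_0))$. Fix $M$ so large that it is at most half the main term. Then

$$W:=-\varepsilon\operatorname{Im}\sigma\asymp\frac{\varepsilon^2q_1}{\Gamma\varepsilon_0},\qquad\varepsilon|\sigma|\lesssim W,\qquad\varepsilon^2\lim_t\mathbb E(|u_t|^2+|w_t|^2)\lesssim\varepsilon_0W.\tag{14}$$

At $\varepsilon=0$ we have $W=0$. At $\varepsilon=\varepsilon_0$ we have $nW\asymp c\omega^2\Omega/b$, which exceeds $-\operatorname{Im}F_0$ by (8) and (12). By continuity, choose $\varepsilon$ so that

$$nW=-\operatorname{Im}F_0.\tag{15}$$

**Step 5: the gaps.** Fix $\psi=\Omega(t-s)$ modulo $2\pi$ and let $s\to\infty$. By (15),

$$\begin{aligned}\mathbb E[(\phi_s-\phi_t)(\theta_s)]&\to\operatorname{Re}\big(\bar F_0(1-e^{-i\psi})\big)+\varepsilon\operatorname{Re}\big(\sigma(1-e^{-in\psi})\big)\\&=\operatorname{Re}F_0\,(1-\cos\psi)+W(\sin n\psi-n\sin\psi)+\varepsilon\operatorname{Re}\sigma\,(1-\cos n\psi).\end{aligned}$$

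Taylor's theorem on $[-\pi,\pi]$ bounds both $|\sin n\psi-n\sin\psi|$ and $1-\cos n\psi$ by $O(n^2)(1-\cos\psi)$. Also,

$$|\nabla\phi_s-\nabla\phi_t|^2=2|F_0|^2(1-\cos\psi)+2\varepsilon^2(|u|^2+|w|^2)(1-\cos n\psi).$$

Together with (14) and $\varepsilon_0\le\ell$, this gives

$$\lim G(s,t)\ge(1-\cos\psi)\big[\operatorname{Re}F_0-O(n^2W)-2|F_0|^2/\ell\big].$$

Here $n^2W\asymp\gamma\omega/b=o(\gamma/a)$ and $|F_0|=o(\ell)$, so the bracket is positive by (12). There are only $P$ possible phases. Hence there is $s_0$ such that $G(s,t)>0$ whenever $s\ge s_0$ and $t\not\equiv s\pmod P$. If $t\equiv s\pmod P$, then $G(s,t)=0$.

**Step 6: initialization and ties.** The unmasked run of (1) on $\lambda y^2/2$ has the form $y_t=y_0\pi_t(\lambda)$, where $\pi_t$ is a polynomial of degree exactly $t$. Avoiding countably many values, choose $\lambda=\mu+\lambda'$ with $0<\lambda'\le\ell/4$ so that the numbers $\pi_t(\lambda)$ are distinct and nonzero. They tend to zero, so $\inf_{t\ne s}|\pi_t(\lambda)-\pi_s(\lambda)|>0$ for every $s$.

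Append a real coordinate $y$ started at $y_0$, and add $\lambda'(y_ty-y_t^2/2)$ to $\phi_t$. The mean of this coordinate at time $t$ is $y_t$. Thus $G(s,t)$ increases by

$$(\lambda'/2-\lambda'^2/\ell)(y_s-y_t)^2\ge\lambda'(y_s-y_t)^2/4.$$

For $s<s_0$, the previous gaps took only finitely many values. A sufficiently large $y_0$ therefore gives $G(s,t)>0$ for all $s\ne t$.

**Step 7: contradiction.** The $x$-component of $\mathbb Eg_T$ has modulus tending to $F_1:=|F(e^{i\Omega})|>0$. Fix any large $T$ and apply Lemma 5. For large $B$, the law of large numbers gives $|\nabla l_B(\theta_T)|^2\ge BF_1^2/2$ with probability at least $1/2$. Hence

$$\mathbb E|\theta_T-\theta_*|^2\ge\frac{BF_1^2}{4L^2},\qquad|\theta_0-\theta_*|^2\le\frac{B|g_0|^2}{\mu^2},$$

where $g_0$ is the initial gradient of one copy. The ratio is bounded below independently of $T$, which contradicts $N<\infty$. ∎

### A.6 Proof of Theorem 2

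Theorem 3 gives the upper bound. For the lower bounds, let $N<\infty$. If $a\mu\ge\delta/(2N)$, Lemma 4 gives $N\gtrsim\kappa/p$, which proves both of them. Otherwise Lemma 4 gives

$$\gamma\ge\frac1{2N},\qquad a\mu\le\delta\gamma,\qquad b\mu\ge\frac\gamma{4N}\ge\frac1{8N^2}.\tag{16}$$

In particular $N\gtrsim\sqrt\kappa$. The second hypothesis of Theorem 6 must fail. Since $\gamma\le4b\mu N$, this means

$$N\gtrsim c\min\{\kappa,\ b/(a^2\mu)\}.\tag{17}$$

So either $N\gtrsim c\kappa$ or, by (16),

$$N^3\gtrsim\frac c{a^2\mu^2}\gtrsim\frac{(1-p)\kappa^2}{p^3}.$$

If $(1-p)^2\kappa\ge1/4$, either alternative gives $N\gtrsim N_*$. If not, then $p>1/2$ and $N_*\lesssim\sqrt\kappa\lesssim N$.

For heavy ball, the minimum in (17) is $\kappa$. For Nesterov's method with $\beta\ge1/2$, we have $b/a^2\ge1/(2a)\ge L/12$, so again $N\gtrsim c\kappa$. If $\beta<1/2$, then (16) gives $N\ge1/(8b\mu)\gtrsim\kappa/p$. ∎

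### A.7 Proof of Theorem 7

In this proof we allow any martingale-difference noise with $\mathbb E_t|\xi_t|^2\le c'|\Delta_t|^2$. Put $e_t=\sum_{s<t}\xi_s$. The *nominal position* is $\hat\theta_t=\theta_t+e_t=\theta_0-\sum_{s<t}\Delta_s$. Differences of nominal positions are known to the optimizer and are linear in its past inputs.

Fix a large integer $K$. Call a linear scheme a *$(T,M)$-solver* for $(\mu,L)$ if, for all $l\in\mathcal F_{\mu,L}$, $\nu\in[0,\mu]$ and $c'\le K^{-5}/M$, the inputs $\nabla l(\theta_t)+\nu e_t$ produce

$$\mathbb E|\theta_T-\theta_*|^2\le R^2/4,\qquad\sum_{t<T}\mathbb E|\Delta_t|^2\le MR^2,\qquad R=|\theta_0-\theta_*|.$$

For $\kappa\le2$, one gradient step of size $2/(L+\mu)$ is a $(1,2)$-solver.

**Recursive construction.** Put $\Lambda=K^2\mu$, and suppose we have a $(T,M)$-solver for $(\mu+\Lambda,L+\Lambda)$ with $M\ge1$. Take $\theta_*=0$ and $l_*=0$. The envelope

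$$\Phi(y)=\min_\theta\{l(\theta)+\Lambda|\theta-y|^2/2\}$$

lies in $\mathcal F_{\mu/2,\Lambda}$, and its minimizing $\theta$ is $y-\nabla\Phi(y)/\Lambda$. With $\iota=1/(2K)$ and $x_0=z_0=\theta_0$, run

$$y_k=\frac{x_k+\iota z_k}{1+\iota},\qquad x_{k+1}=y_k-\frac{\hat g_k}{2\Lambda},\qquad z_{k+1}=(1-\iota)z_k+\iota y_k-\frac{2\iota}\mu\hat g_k.$$

To compute $\hat g_k$, first move the nominal position to $y_k$ in $K^4$ equal steps. Then run the given solver $\lceil\log_{4/3}K\rceil$ times, adding $\Lambda(\hat\theta_t-y_k)$ to each input. Set $\hat g_k=\Lambda(y_k-\hat\theta_{\rm end})$. Stop at the first $k_*$ with $(1-\iota/2)^{k_*}\le1/(64K^2)$, and move to $x_{k_*}$ in $K^4$ equal steps. Note that $k_*=O(K\log K)$.

**Inner error.** Let $\|\cdot\|$ denote the root-mean-square norm. Let $E<\infty$ be the sum of $\mathbb E|\Delta_t|^2$ over the whole construction, and put $\eta^2=c'E$, so that $\|e_t\|\le\eta$.

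An inner run starting at time $s$ receives an admissible input, with parameter $\nu+\Lambda$, for the loss

$$l+\Lambda|\cdot-y_k|^2/2+(\nu+\Lambda)\langle e_s,\cdot\rangle.$$

The minimizer of this loss is $1$-Lipschitz in $e_s$. The root-mean-square distance to the current minimizer starts at most $\|\nabla\Phi(y_k)\|/\Lambda+2\eta$. Each run multiplies it by at most $1/2+\sqrt{c'M}\le3/4$. So these runs contribute $O(M)(\|\nabla\Phi(y_k)\|^2/\Lambda^2+\eta^2)$ to $E$, and the error $\zeta_k=\hat g_k-\nabla\Phi(y_k)$ satisfies

$$\|\zeta_k\|\le\|\nabla\Phi(y_k)\|/K+3\Lambda\eta.\tag{18}$$

**Outer contraction.** Let $V_k=\Phi(x_k)+\mu|z_k|^2/4$. For a step with the exact gradient $g=\nabla\Phi(y)$, strong convexity and $\iota(z-y)=y-x$ give

$$\mu|z^+|^2/4\le(1-\iota)V-\Phi(y)+|g|^2/(4\Lambda).$$

Smoothness gives $\Phi(x^+)\le\Phi(y)-3|g|^2/(8\Lambda)$. An error $\zeta$ changes $\sqrt{V^+}$ by at most $|\zeta|/\sqrt\Lambda$, because $\sqrt\Phi$ is $\sqrt{\Lambda/2}$-Lipschitz. For $K\ge160$, Young's inequality and (18) now give

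$$\mathbb EV_{k+1}\le(1-\iota/2)\mathbb EV_k-\frac{\|\nabla\Phi(y_k)\|^2}{16\Lambda}+90K\Lambda\eta^2.\tag{19}$$

Since $V_0\le\Lambda R^2$, it follows that $\sum_k\|\nabla\Phi(y_k)\|^2/\Lambda^2\lesssim R^2+K^3\eta^2$. There are at most $K^2$ moves, each of mean squared length $O(K^2R^2+K^4\eta^2)$. After subdivision they contribute $O(R^2+K^2\eta^2)$ to $E$. Hence

$$E\le C_0M(R^2+K^3c'E)$$

for an absolute constant $C_0\ge1$.

If $c'\le K^{-5}/(2C_0M)$, this gives $E\le2C_0MR^2$ and $\eta^2\le K^{-5}R^2$. By (19),

$$\|x_{k_*}\|^2\le4\,\mathbb EV_{k_*}/\mu\le R^2/16+O(R^2/K).$$

For large $K$, the final error is at most $\|x_{k_*}\|+\eta\le R/2$. We have thus built an $\big(O(K\log^2K)\,T+K^6,\ 2C_0M\big)$-solver for $(\mu,L)$.

**Total cost.** The inner condition number is at most $\max\{2,2\kappa/K^2\}$. The recursion therefore has depth $j\le1+\log\kappa/\log(K^2/2)$.

Split every step of the resulting $(T,M)$-solver into $\lceil K^5M/p\rceil$ equal masked steps, ignoring the intermediate gradients. The effective noise constant is then at most $K^{-5}/M$. So the root-mean-square error halves within

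$$C_K\,(C_1K\log^2K)^j/p$$

steps, where $C_1$ is absolute and $C_K$ depends only on $K$. For $K$ large in terms of $\epsilon$, this is at most $C_\epsilon\kappa^{1/2+\epsilon}/p$. The bound on $\sum_t\mathbb E|\Delta_t|^2$ controls the intermediate iterates, and restarting the scheme proves the theorem. ∎
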